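# Hardness of Learning Identifiable Naive Bayes Classifiers with Many Classes under Unknown Class-Conditional Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of learning Naive Bayes classifiers under class-conditional classification noise (CCCN) when the noise rates are unknown and the number $k$ of classes is part of the input. We consider only stably identifiable models, for which polynomially many noisy examples suffice to approach the Bayes risk. Let $\eta<1/2$ bound the noise rates. We prove that, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time learner, proper or not, has a worst-case expected excess risk below $\eta/(2(1-\eta))$ by a constant. This holds for two attributes with large domains, and also for many binary attributes. For two attributes the constant is exact: it is approached by a simple rule which uses neither independence nor identifiability. When the rates are known, any positive excess risk is reached in polynomial time.

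## 1. Introduction

A Naive Bayes classifier is trained by counting, whatever the number of classes. This remains true when labels are corrupted by class-conditional classification noise (CCCN) of known rates, since the noise can be inverted on the counts (see Natarajan et al., 2013; Patrini et al., 2017). In most applications the rates are unknown. Denis, Magnan and Ralaivola (2006) showed that, for two classes, independence of the attributes makes up for this: two informative attributes identify the rates, and a quadratic equation computes them. They asked for a consistent learning principle for CCCN, and they observed that noisy test data does not show whether the noise has been removed.

Many conditions for identifying the noise have been found since. They include irreducibility (Scott et al., 2013; Katz-Samuels et al., 2019), sufficiently scattered posteriors (Li et al., 2021) and Kruskal-type conditions (Liu et al., 2023). Closest to our setting, Kanamori et al. (2026) recover several classes as the affine combinations of the observed mixtures which satisfy an independence constraint. In this paper, we ask whether noise that can be identified can also be removed efficiently.

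We show that it cannot, in the worst case, when the number of classes grows. Suppose that each label is corrupted with probability at most $\eta<1/2$, and put $\beta=\eta/(1-\eta)$. Consider Naive Bayes models which are identifiable, with a polynomial Lipschitz constant, under every such noise. We obtain the following picture.

- Maximum likelihood approaches the Bayes risk from polynomially many examples. So does a polynomial-time algorithm which is given the rates.
- On a domain of polynomial size, excess risk $\beta/2+\varepsilon$ is reached in polynomial time without knowing the rates and with no assumption on the distribution.
- **Excess risk $\beta/2-\varepsilon$ can be reached in polynomial time without knowing the rates if and only if $\mathrm{NP}=\mathrm{RP}$.** This holds for two attributes, and also for binary attributes.

The first two statements are elementary, and the third is our main theorem. For two attributes, independence and identifiability thus reduce the attainable excess risk to zero, but they do not improve the worst-case guarantee of efficient learners at all, unless $\mathrm{NP}=\mathrm{RP}$. Under the randomized exponential time hypothesis, the two-attribute bound persists when the learner also receives $k^{a}$ clean examples, for some $a>0$. This contrasts with PAC learning of binary concepts, where unknown class-conditional noise is no harder than uniform noise (Ralaivola et al., 2006).

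With two attributes, our problem amounts to finding the rank-one matrices of a linear space. Efficient algorithms exist for generic spaces of moderate dimension (De Lathauwer, 2006; Johnston et al., 2023). Tensor rank and nonnegative matrix factorization are NP-hard (Håstad, 1990; Vavasis, 2009), and we borrow from Håstad the idea of specifying an unknown matrix only modulo known rank-one matrices. These hardness results concern exact decompositions, with no promise of uniqueness or stability. A lower bound for learning needs more: the decomposition must be unique and stable, the noise must be small, and the solution must affect the risk by a constant. Diakonikolas et al. (2025) prove statistical query lower bounds for multiclass linear classifiers under a fixed noise matrix, so the difficulty there is not ignorance of the noise. There are also known obstacles to basing the hardness of improper PAC learning on NP-hardness (Applebaum et al., 2008). Our setting differs in that the risk cannot be read off the observed labels.

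Section 2 fixes the notation. Section 3 defines stable identifiability and gives the upper bounds. Section 4 proves the main theorem, and Section 5 draws further consequences.

## 2. Preliminaries

### 2.1. Naive Bayes Models and Noise

Let $X=\prod_{t=1}^m X^t$ be a finite domain and let there be $k\ge2$ classes. A *model* is a family $M=(M_1,\dots,M_k)$ of measures $M_i=\pi_iP_i$, where $\pi_i$ is the probability of class $i$ and $P_i$ is its conditional distribution. It is a *Naive Bayes model* if every $P_i$ is a product distribution. Its size is $|M|=k+\sum_t|X^t|$. We write $\|\cdot\|$ for the sum of the absolute values of all entries of a vector, a matrix or a family of measures.

A *noise of level $\eta$* is a column-stochastic $k\times k$ matrix $T$ with $T_{ii}\ge1-\eta$ for all $i$. An example of class $i$ receives the label $j$ with probability $T_{ji}$. Noisy examples therefore follow the distribution $TM$, where $(TM)_j=\sum_iT_{ji}M_i$. We can write $T=(1-\eta)I+\eta S$ with $S$ column-stochastic. Hence, with $\gamma=1-2\eta$,

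$$\|Tv\|\ge\gamma\|v\|\quad\text{for all }v. \tag{1}$$

The *excess risk* of a classifier $f$ is measured on clean labels:

$$\mathcal E(f)=\sum_{x\in X}\Big(\max_iM_i(x)-M_{f(x)}(x)\Big).$$

If $f(x)$ maximizes an estimate $\hat M_i(x)$ over $i$, then $\mathcal E(f)\le\|\hat M-M\|$.

A *learner* receives $k$, the attribute domains and independent noisy examples. It may output any classifier, and its running time includes the time needed to evaluate that classifier at a point. Expectations are taken over the examples and all internal randomness. The bound $\eta$ is a rational number known to the learner.

### 2.2. Satisfiability with a Unique Solution

A *formula* on variables $z_1,\dots,z_d\in\{-1,+1\}$ is a set of clauses, each made of at most three literals on distinct variables. The value $+1$ means true. A *solution* makes exactly one literal true in each clause. Equivalently, it is a $\pm1$ solution of a linear system $Az=\mu$ with bounded integer coefficients.

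A circuit can be converted into a formula of linear size with the same number of solutions. Negations become literals. A gate $c=a\wedge a'$ becomes the clauses $(\neg a,c,u)$, $(\neg a',c,v)$ and $(a,v,w)$, which determine $c$ and the new variables $u,v,w$. The output gate gives a unit clause. We may thus assume that formulas have $O(d)$ clauses and contain the clause $(z_1)$.

We use two known results.

**(VV)** If a randomized polynomial-time algorithm finds, with probability at least $1/2$, the solution of every formula which has exactly one, then $\mathrm{NP}=\mathrm{RP}$ (Valiant & Vazirani, 1986).

**(ETH)** The randomized exponential time hypothesis states that, for some $c>0$, no randomized algorithm decides 3-SAT on $d$ variables in time $O(2^{cd})$. It implies that no randomized algorithm finds the solution of every uniquely solvable formula in time $2^{o(d)}$. This follows from the isolation lemma of Calabro et al. (2008), the sparsification lemma of Impagliazzo et al. (2001) and the conversion above.

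## 3. Statistical Learning under CCCN with Many Classes

The following definition is a quantitative, multiclass form of identifiability under CCCN (Denis et al., 2006). It concerns the model alone and must hold for every noise.

**Definition 1.** *A Naive Bayes model $M$ is $\kappa$-identifiable if, for every $\eta<1/2$, all noises $T,T'$ of level $\eta$ and every Naive Bayes model $M'$ with the same domain and classes,*

$$(1-2\eta)^2\,\|M-M'\|\le\kappa\,\|TM-T'M'\|.$$

Learners are given $\kappa$, and *polynomial time* means polynomial in $|M|+\kappa$. We will check identifiability through a geometric condition.

**Definition 2.** *Let $K\ge1$. Product distributions $P_1,\dots,P_k$ with linear span $L$ are $K$-rigid if*

- *(R1) $\|c\|\le K\,\|\sum_ic_iP_i\|$ for all $c\in\mathbb R^k$;*
- *(R2) $\min_i\|R-P_i\|\le K\min_{Z\in L}\|R-Z\|$ for every product distribution $R$.*

**Lemma 1.** *If the $P_i$ are $K$-rigid and all $\pi_i\ge\pi_{\min}>0$, then $M$ is $8K^2/\pi_{\min}$-identifiable.*

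*Proof.* Let $\delta=\|TM-T'M'\|$. By (1), $\|M'-T'^{-1}TM\|\le\delta/\gamma$, and each component of $T'^{-1}TM$ lies in $L$. By (R2), there is a map $\sigma$ on the classes such that the model $M''_i=\pi'_iP_{\sigma(i)}$ satisfies $\|M'-M''\|\le K\delta/\gamma$. Then $\|TM-T'M''\|\le2K\delta/\gamma$, and (R1) gives

$$\sum_{j,l}\Big|T_{jl}\pi_l-\sum_{i:\sigma(i)=l}T'_{ji}\pi'_i\Big|\le\delta':=2K^2\delta/\gamma. \tag{2}$$

If $\sigma$ is the identity, summing over $j$ gives $\|\pi-\pi'\|\le\delta'$, so $\|M-M'\|\le3K^2\delta/\gamma$.

Otherwise, let $\sigma(l)\ne l$. Summing over $j$ gives $\sum_{\sigma(i)=l}\pi'_i\le\pi_l+\delta'$. Each $i$ in this sum differs from $l$, so $T'_{li}\le\eta$. The term $j=l$ of (2) then gives $(1-\eta)\pi_l\le\eta(\pi_l+\delta')+\delta'$. Hence $\gamma\pi_{\min}\le2\delta'$, and $\|M-M'\|\le2\le8K^2\delta/(\gamma^2\pi_{\min})$. □

The next proposition collects two standard facts.

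**Proposition 1.** *Fix $\eta<1/2$. Let $M$ be a Naive Bayes model and $T$ a noise of level $\eta$.*

*(a) If $T$ is known, expected excess risk $\varepsilon$ is reached in time polynomial in $|M|$ and $1/\varepsilon$.*

*(b) If $T$ is unknown and $M$ is $\kappa$-identifiable, expected excess risk $\varepsilon$ is reached from $\tilde O(k|M|\kappa^2/\varepsilon^2)$ examples. If $\mathrm{NP}=\mathrm{RP}$, this takes time polynomial in $|M|$, $\kappa$ and $1/\varepsilon$.*

*Proof.* Let $n$ be the number of examples.

(a) For each attribute $t$, apply $T^{-1}$ to the empirical table of (label, value) pairs and replace negative entries by zero. By (1), this estimates the marginals of $M$ on $X^t$ with an error $e_t$ of mean at most $\gamma^{-1}\sqrt{k|X^t|/n}$. Read $\hat\pi$ from the first table and normalize each table within each class. The resulting product measures satisfy $\|\hat M-M\|\le e_1+2\sum_te_t$.

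(b) Let $D=2n|M|^2$. Maximize the likelihood over the pairs $(M',T')$ for which $\pi'$, the conditional marginals and the matrix $S'$ have entries in $\frac1D\mathbb Z$. There are at most $(D+1)^{k(|M|+1)}$ candidates.

A probability vector $p$ of length at most $|M|$ can be rounded to a grid vector $p'\ge(1-|M|/D)p$. Since $m+2\le|M|$, some candidate has at least half the likelihood of $TM$. A candidate at distance more than $\delta$ from $TM$ has Hellinger affinity at most $e^{-\delta^2/8}$ with it. By Markov's inequality for the square root of the likelihood ratio, it reaches half the likelihood of $TM$ with probability at most $\sqrt2\,e^{-n\delta^2/8}$. Take $\delta=\varepsilon\gamma^2/(2\kappa)$, and apply a union bound and Definition 1.

Likelihoods are rational numbers computable in polynomial time, so the maximization needs only polynomially many NP queries. □

On a small domain, a certain guarantee is available with no assumption on the model. Recall that $\beta=\eta/(1-\eta)$.

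**Proposition 2.** *There is a learner which uses $n$ examples, runs in time polynomial in $n$, $k$ and $|X|$, and has expected excess risk at most $\beta/2+4\sqrt{k|X|/n}$ for every model and every unknown noise of level $\eta$.*

*Proof.* Let $Q=TM$ and let $\hat Q$ be the empirical distribution. Fix $x$ and omit it from the notation. Number the labels so that $\hat Q_1\ge\hat Q_2\ge\cdots$, and put $w=\sum_j\hat Q_j$ and $\Delta=\hat Q_1-\hat Q_2$. Predict $1$ with probability $p=\min\{1,\frac12+\frac{\Delta}{2\eta w}\}$, and predict $2$ otherwise. If $w=0$, take $p=1$.

We have $(1-\eta)M=Q-\eta SM$, and $SM$ is nonnegative with the same total mass at $x$ as $Q$. So, up to an error $2\sum_j|\hat Q_j-Q_j|$, the quantity $(1-\eta)\big(M_i-pM_1-(1-p)M_2\big)$ is at most

$$(1-p)(\eta w+\Delta)\ \text{ if } i=1,\qquad p(\eta w-\Delta)\ \text{ if } i\ne1.$$

Both expressions are at most $\eta w/2$. Sum over $x$ and use $\mathbb E\|\hat Q-Q\|\le\sqrt{k|X|/n}$. □

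## 4. Hardness of Learning Identifiable Models under CCCN

**Theorem 1.** *Fix a rational $\eta\in(0,1/2)$ and $\varepsilon\in(0,\beta/2)$. Consider either the Naive Bayes models with two attributes or those with binary attributes, with any number of classes. In each case, the following are equivalent.*

1. *Some polynomial-time learner has expected excess risk at most $\beta/2-\varepsilon$ on every $\kappa$-identifiable model, under every unknown noise of level $\eta$.*
2. $\mathrm{NP}=\mathrm{RP}$.

*This remains true for models whose conditional distributions are pairwise at distance at least a positive constant depending only on $\eta$ and $\varepsilon$.*

With two attributes, $|X|\le|M|^2$, so Proposition 2 shows that the constant $\beta/2$ is exact. Proposition 1(b) shows that 2 implies 1. The rest of this section proves the converse. We may take $\varepsilon$ rational, and we put $\zeta=\varepsilon\eta/7$. Constants in $O(\cdot)$ depend only on $\eta$ and $\varepsilon$.

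### 4.1. Hiding a Bit in the Noise Rates

Fix a formula with a unique solution $z$, an index $j$, and the bit $b=z_j$. We build a model with two frequent classes, named $+$ and $-$, and many rare classes. Class $b$ is the most frequent one. It loses a fraction $\eta$ of its examples to the label $-b$, which makes the two labels equally frequent. If we ignore the rare classes, the conditional distributions given these labels are

$$B_b=P_b,\qquad B_{-b}=\beta P_b+(1-\beta)P_{-b}. \tag{3}$$

These distributions depend on $z$. Mislabeled examples from the rare classes will cancel this dependence.

**Definition 3.** *A $(K,\xi)$-encoding has a public part and a hidden part.*

*The public part is computed from the formula and $j$. It consists of a domain $X$, a point $o\in X$, product distributions $G_1,\dots,G_N$, numbers $C_1,\dots,C_N\ge1/K$ with $\sum_iC_i\le\zeta$, and signed measures $H_+,H_-$. Measures are given by lists of their nonzero values.*

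*The hidden part consists of product distributions $P_+,P_-$ such that*

- *(E1) $P_+(o)\ge1-\zeta$ and $P_-(o)\ge1-\zeta$;*
- *(E2) for each sign $s$, $H_s=B'_s+\sum_ic_{s,i}G_i$, where $|c_{s,i}|\le C_i$, $0\le B'_s\le B_s$ and $\|B_s-B'_s\|\le\xi$;*
- *(E3) the family $P_+,P_-,G_1,\dots,G_N$ is $K$-rigid.*

**Lemma 2.** *Given a $(K,\xi)$-encoding, there are an $O(K^3)$-identifiable model $M$ with these $N+2$ conditional distributions and a noise $T$ of level $\eta$ such that:*

*(a) a distribution within total variation distance $\xi$ of $TM$ is computable in polynomial time from the public part;*

*(b) $M_b(o)-M_i(o)\ge\beta-\varepsilon$ for every class $i\ne b$.*

*Proof.* We give unnormalized class weights together with the noise.

- Class $b$ has weight $(1+\beta)/2$ and sends a fraction $\eta$ of it, that is $\beta/2$, to the label $-b$.
- Class $-b$ has weight $(1-\beta)/2$ and is never mislabeled.
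- Class $i\in\{1,\dots,N\}$ keeps weight $2C_i/\eta$ on its own label and sends weight $(C_i+c_{s,i})/2$ to each label $s\in\{+,-\}$.

Class $i$ sends away at most $2C_i$, so the noise has level $\eta$. The rare classes have total weight at most $3\zeta/\eta$. Hence the total weight $W$ lies in $[1,1+3\zeta/\eta]\subset[1,2]$. Dividing by $W$ defines $M$, and Lemma 1 gives its identifiability.

Define the public measures $Q_s=\frac12(H_s+\sum_iC_iG_i)$ and $Q_i=(2C_i/\eta)G_i$. By (3) and (E2), $0\le Q\le W\cdot TM$, and the difference has mass at most $\xi$. So $Q/\|Q\|$ satisfies (a).

By (E1), for $i\neq b$,

$$W\big(M_b(o)-M_i(o)\big)\ge\tfrac{1+\beta}2-\zeta-\tfrac{1-\beta}2-\tfrac{3\zeta}\eta\ge\beta-\tfrac{4\zeta}\eta.$$

Dividing by $W$ leaves at least $\beta-7\zeta/\eta=\beta-\varepsilon$. □

In both constructions below, we prove (R2) with the following convention. Let $\delta$ be the distance from the product distribution $R$ to the span. We write $u\approx v$ if $\|u-v\|=O(N^C\delta)$ for an absolute constant $C$. Since $\|R-P_i\|\le2$ always holds, we may assume that $\delta$ is smaller than any fixed inverse polynomial in $N$.

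### 4.2. Encoding with Two Attributes

**Proposition 3.** *There is a $(K,0)$-encoding with two attributes of $O(N)$ values each, where $N=\Theta(d^2)$ and $K$ is polynomial in $N$. Its public part is computable in polynomial time. Its $N+2$ distributions are pairwise at distance $\Omega(1)$.*

*Proof.* We first work with real symmetric matrices, and then map them to distributions.

*The vectors.* Let $\rho=\zeta/300$ and $r=\rho/d^2$. Let $V'=\{1,\dots,d,*\}$ and $V=\{0\}\cup V'$. Put $\lambda_0=1$, $\lambda_*=\rho$, and $\lambda_a=r$ for $1\le a\le d$. The hidden vectors are

$$h_s=(1,\ rz,\ \rho s)\in\mathbb R^V,\qquad s=\pm1.$$

For $q\in\mathbb R^{V'}$, let $\psi(q)=q_*/\rho-\beta q_j/r$, and define

$$U=\{q: A(q_1,\dots,q_d)^\top=0,\ \psi(q)=0\},\qquad U_0=\{q\in U:q_*=0\}.$$

Compute a rational orthogonal basis of $U_0$ and extend it, by at most one vector, to an orthogonal basis of $U$. Scale each basis vector so that $\|q\|=1$.

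A *gadget* $g$ is a pair of vectors $(p_g,q_g)$. There is one gadget $(e_a,e_{a'})$ for each unordered pair of distinct indices in $V'$, and one gadget $(e_0,q)$ for each basis vector $q$ of $U$. In every gadget, the two vectors have disjoint supports, and both vanish at some index $a(g)\in V$. For the first kind, take $a(g)=0$. For the second kind, take $a(g)=1$, since the clause $(z_1)$ forces $q_1=0$.

Add a new coordinate for each gadget, and define four public vectors per gadget:

$$w_{g\sigma\tau}=e_g+\sigma p_g+\tau q_g,\qquad\sigma,\tau\in\{-1,+1\}.$$

Their number is $N=\Theta(d^2)$. Writing $u\circ v=uv^\top+vu^\top$, we have

$$w_{g\sigma\tau}w_{g\sigma\tau}^\top=(e_ge_g^\top+p_gp_g^\top+q_gq_g^\top)+\sigma\,e_g\circ p_g+\tau\,e_g\circ q_g+\sigma\tau\,p_g\circ q_g. \tag{4}$$

*The distributions.* Each attribute takes as values the gadgets, the symbol $0$, and two symbols $a^+,a^-$ for each $a\in V'$. Define a linear map $\Phi$ by

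$$(\Phi w)_g=w_g,\qquad(\Phi w)_0=w_0+\sum_g|p_{g,0}|w_g,$$

$$(\Phi w)_{a^\pm}=\tfrac12\Big(\lambda_a(\Phi w)_0+\sum_g(|p_{g,a}|+|q_{g,a}|)w_g\pm w_a\Big).$$

These formulas give a left inverse $\Psi$ of $\Phi$, and both maps have $\ell_1$ operator norm $O(1)$. The vectors $\Phi h_s$ are nonnegative, with mass $\omega=1+dr+\rho$. The vectors $\Phi w_{g\sigma\tau}$ are nonnegative, with mass between $2$ and $6$. Normalize each of these vectors and use it as the distribution of both attributes. This defines $P_\pm$ and the $G_i$.

With $o=(0,0)$, we have $P_s(o)=\omega^{-2}\ge1-4\rho$, which gives (E1). The value $g$ separates the distributions of gadget $g$ from all others. Within a gadget, changing a sign moves a constant mass on the symbols $0$ and $a^\pm$. The symbol $*^+$ separates $P_+$ from $P_-$ by $\rho/\omega$. So all distances are $\Omega(1)$.

*Proof of (E2).* By linear programming, find a rational $\bar z\in[-1,1]^d$ with $A\bar z=\mu$. For $y\in\mathbb R^d$, put

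$$n_s(y)=\big(ry,\ \rho((1-\beta)s+\beta y_j)\big)\in\mathbb R^{V'}.$$

Define $\bar H_s=\sum_{a\in V}\lambda_a^2e_ae_a^\top+e_0\circ n_s(\bar z)$ and $H_s=\Phi\bar H_s\Phi^\top/\omega^2$.

Similarly, $B_s=\Phi\bar B_s\Phi^\top/\omega^2$, where $\bar B_s$ is the mixture (3) of $h_+h_+^\top$ and $h_-h_-^\top$. The matrix $\bar B_s$ has diagonal entries $\lambda_a^2$, and its row $0$ equals $n_s(z)$ on $V'$. The vector $n_s(\bar z)-n_s(z)$ belongs to $U$. Hence $\bar H_s-\bar B_s$ is a linear combination of the matrices $p_g\circ q_g$.

The first $d$ coordinates of $n_s(\bar z)-n_s(z)$ have Euclidean norm at most $2r\sqrt d$, and the last is at most $2\rho$ in absolute value. The coefficients of the combination are therefore bounded by

- $r$ for the gadgets $(e_a,e_{a'})$;
- $2rd$ for the basis vectors of $U_0$;
- $2rd+2\rho$ for the remaining basis vector, if there is one.

By (4), $p_g\circ q_g=\frac14\sum_{\sigma,\tau}\sigma\tau\,w_{g\sigma\tau}w_{g\sigma\tau}^\top$. Since $\|\Phi w_{g\sigma\tau}\|^2\le36$, (E2) holds with $B'_s=B_s$ if we take $C_i$ to be nine times the bound for its gadget. Then $\sum_iC_i\le252\rho\le\zeta$.

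*Proof of (R1).* Consider a combination

$$Z=\sum_s\alpha_sh_sh_s^\top+\sum_{g,\sigma,\tau}c_{g\sigma\tau}w_{g\sigma\tau}w_{g\sigma\tau}^\top,\qquad\alpha=\alpha_++\alpha_-.$$

Let $c_g^0,c_g^1,c_g^2,c_g^3$ be the sums of the $c_{g\sigma\tau}$ weighted by $1,\sigma,\tau,\sigma\tau$ respectively. By (4),

$$\text{row $g$ of }Z=c_g^0e_g+c_g^1p_g+c_g^2q_g, \tag{5}$$

$$Z_{aa}=\alpha\lambda_a^2+\sum_gZ_{gg}(p_{g,a}^2+q_{g,a}^2)\qquad(a\in V), \tag{6}$$

$$(Z_{0a})_{a\in V'}=\big(\alpha rz,\ \rho(\alpha_+-\alpha_-)\big)+\sum_{g:\,p_g=e_0}c_g^3q_g. \tag{7}$$

Equation (5) determines $c^0_g,c^1_g,c^2_g$, and (6) determines $\alpha$. Applying $\psi$ to (7) gives $\alpha_+-\alpha_--\beta b\alpha$, and hence $\alpha_\pm$. By orthogonality, (7) then gives $c_g^3$ for the gadgets $(e_0,q)$. The entries $Z_{aa'}$ give the other $c^3_g$. Each of these steps is a linear map of polynomial norm, which proves (R1).

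*Proof of (R2).* Let $R$ be a product distribution with $\|R-\Phi Z\Phi^\top\|=\delta$. Then $\|Z\|=\Theta(1)$ and $Z\approx\Psi R\Psi^\top$, a matrix of rank one. A symmetric matrix has a symmetric best rank-one approximation in Frobenius norm. So, after multiplying $Z$ by a scalar whose absolute value is polynomially bounded above and below, we have $Z\approx ww^\top$ with $\|w\|_\infty=1$.

It suffices to show that $w$ is approximately a multiple of some $h_s$ or $w_{g\sigma\tau}$. Then $R$ is approximately a multiple of the corresponding distribution, and comparing masses shows that the multiplier is $\approx1$. Let $\theta=r/(4\sqrt N)$.

Suppose first that $|w_g|\ge\theta$ for some gadget $g$. By (5), $w\approx w_g(e_g+\sigma p_g+\tau q_g)$ for some real numbers $\sigma,\tau$. In particular, $Z_{g'g'}\approx0$ for $g'\ne g$. Equation (6) at the index $a(g)$ gives $\alpha\approx0$. At the largest entries of $p_g$ and of $q_g$, it then gives $\sigma^2\approx1$ and $\tau^2\approx1$. This is the desired conclusion.

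Suppose now that $|w_g|<\theta$ for all $g$. By (6), $|w_a^2-\alpha\lambda_a^2|\le r^2/8$ for all $a\in V$. One of these coordinates has absolute value $1$, so $\alpha\ge7/8$. Thus $w_a^2\ge r^2/2$ for all $a\in V$. By (5), $w_gw_{a(g)}\approx0$, so $w_g\approx0$ for every $g$.

Equation (6) now gives $w_a^2\approx\alpha\lambda_a^2$. Hence $w\approx\pm\sqrt\alpha\,(1,rz',\rho s)$ for some $z'\in\{-1,+1\}^d$ and some sign $s$. Applying $A$ to the first $d$ coordinates of (7) yields $Az'\approx\mu$. Both sides are integer vectors, so they are equal, and $z'=z$ by uniqueness. □

### 4.3. Encoding with Binary Attributes

With binary attributes, the hidden distributions have exponentially large supports, on which polynomially many rare classes cannot act point by point. We make the hidden distributions sparse, so that a learner with polynomially many examples sees only points with few ones.

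**Proposition 4.** *For each integer $J\ge2$, there is a $(K,N^{-J})$-encoding with at most $2N$ binary attributes, where $N\ge d$ and $K=O(N^C)$ for an absolute constant $C$ independent of $J$. For fixed $J$, its public part is computable in polynomial time. Its $N+2$ distributions are pairwise at distance $\Omega(1)$.*

*Proof.* We identify a point with the set of attributes equal to $1$.

*Groups.* There are two kinds of *base attributes*. The *literals* are $a^+$ and $a^-$ for $a\in\{1,\dots,d,*\}$. The *constants* are one attribute $c$ per clause, and two more attributes $c'$ and $c''$. Let $m_0$ be the number of base attributes. A *base point* contains only base attributes. It is *consistent* if it contains no pair $a^+,a^-$.

Partition the consistent base points of size at most $J$ into the following *groups*:

1. $\{\emptyset\}$, and $\{\{c\}\}$ for each constant $c$;
2. $\{\{a^+\},\{a^-\}\}$ for each $a$;
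3. $\{\{c,\ell\}:\ell\text{ is a literal of clause }c\}$ for each clause;
4. $\Gamma_1=\{\{c',*^+\},\{c'',j^-\}\}$;
5. for each size from $2$ to $J$, all remaining points of that size, if there are any.

Call $\Gamma_2$ the group of type 5 with points of size $2$. All points of a group have the same size, which we call the *order* of the group.

*Trees.* For each group $\Gamma$ not of type 1, add a *private attribute* $u_\Gamma$, and a private attribute $u_y$ for each $y\in\Gamma$. Join each $y\in\Gamma$ to $\{u_\Gamma\}$ by the path

$$y,\quad y\cup\{u_y\},\quad\dots,\quad\{u_y\},\quad\{u_y,u_\Gamma\},\quad\{u_\Gamma\},$$

where the dots remove the elements of $y$ one at a time. These paths form a tree, whose vertex set we denote by $\hat\Gamma$. Since the points of $\Gamma$ have equal size, two vertices of $\hat\Gamma$ are adjacent in the cube only if they are adjacent in the tree. For groups of type 1, put $\hat\Gamma=\Gamma$. The sets $\hat\Gamma$ are pairwise disjoint.

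For each tree edge, let $G_i$ be the uniform distribution on its two endpoints. This is a product distribution. The number $N$ of edges satisfies $m_0\le N\le(J+3)(m_0+1)^J$. There are at most $N$ private attributes and at most $N$ tree vertices which are not base points.

*The hidden distributions.* Let $\rho=\zeta/18$ and $r=\rho/(m_0N)$. Give the base attributes the weights

$$\lambda_{*^\pm}=\rho,\qquad\lambda_{c'}=r^2/\rho,\qquad\lambda_{c''}=\beta r,\qquad\lambda_t=r\ \text{ otherwise}.$$

Put $h_s(y)=\prod_{t\in y}\lambda_t$ if each element of $y$ is a constant, a literal true under $z$, or $*^s$. Put $h_s(y)=0$ otherwise. The mass $\omega\le e^{2\rho}$ of $h_s$ depends neither on $z$ nor on $s$. Let $P_s=h_s/\omega$ and $o=\emptyset$. Then (E1) holds.

Distinct $G_i$ are at distance at least $1$, and none of them gives mass to $o$. The attribute $*^+$ separates $P_+$ from $P_-$ by at least $\rho/2$. So all distances are $\Omega(1)$.

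*Proof of (E2).* The mass $h_s(\Gamma)$ is public and independent of $s$ for groups of types 1, 2 and 3. For type 3 it equals $r^2$, because $z$ is a solution. The total mass of the points of each size is also public and independent of $s$. Finally,

$$h_s(\Gamma_1)=r^2\big(\mathbf 1[s=+]+\beta\,\mathbf 1[b=-]\big).$$

Therefore $(h_+-h_-)(\Gamma)$ equals $r^2$ for $\Gamma_1$, $-r^2$ for $\Gamma_2$, and $0$ for all other groups. By (3), $\omega B_+(\Gamma_1)=r^2$ and $\omega B_-(\Gamma_1)=\beta r^2$ for both values of $b$. Thus every $B_s(\Gamma)$ is public.

Let $H_s$ put the mass $B_s(\Gamma)$ on one fixed point of each group $\Gamma$. Let $B'_s$ be the restriction of $B_s$ to points of size at most $J$. A larger point in the support of $B_s$ contains at least $J$ attributes of weight at most $r$, so

$$\|B_s-B'_s\|\le(m_0r)^J\le N^{-J}.$$

The difference $D=H_s-B'_s$ sums to zero on each group, and so vanishes on groups of type 1. The alternating sum of the $G_i$ along the path from $y\in\Gamma$ has mass $1/2$ at $y$, mass $\pm1/2$ at $\{u_\Gamma\}$, and no other mass. The sign is the same for all $y\in\Gamma$. Hence $D$ is the combination of these alternating sums with coefficients $2D(y)$.

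We have $|D(y)|\le B_s(\Gamma)$. This is at most $\rho$ for the group $\{\{*^+\},\{*^-\}\}$, and at most $m_0r=\rho/N$ for every other group with a tree. Take $C_i=2\rho$ on the eight edges of the first group and $C_i=2\rho/N$ elsewhere. Then $\sum_iC_i\le18\rho=\zeta$.

*Proof of (R1).* Let $\Omega$ consist of all consistent base points and all tree vertices. For a group $\Gamma$ of order $l$, define

$$\varphi_\Gamma(Z)=\sum_{y\in\hat\Gamma}(-1)^{|y|-l}Z(y).$$

These forms vanish on every $G_i$. So any $Z=\sum_s\alpha_sh_s+\sum_ic_iG_i$ vanishes outside $\Omega$ and satisfies, with $\alpha=\alpha_++\alpha_-$,

$$\varphi_\Gamma(Z)=\alpha\,h_-(\Gamma)+\alpha_+\,(h_+-h_-)(\Gamma). \tag{8}$$

The groups $\{\emptyset\}$ and $\Gamma_1$ give $|\alpha_\pm|=O(\|Z\|/r^2)$. Each $c_i$ is twice a signed sum of the values of $Z-\sum_s\alpha_sh_s$ over one side of the corresponding tree edge. Since $r\ge\rho/N^2$, this proves (R1).

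*Proof of (R2).* Let $R$ be a product distribution with $\|R-Z\|=\delta$. It has mass at most $\delta$ outside $\Omega$. We distinguish two cases.

*Case 1: the base points have probability at least $3/4$.* Sum (8) over all groups and add the mass of $Z$ on the consistent base points of size greater than $J$. The result is $\alpha\omega$, and it is at least $3/4-1/4-2\delta$. Hence $R(\emptyset)\approx\alpha\ge1/5$, and we can write $R(y)=R(\emptyset)\prod_{t\in y}\theta_t$ with $\theta_t=O(1)$.

The groups of type 1 give $\theta_c\approx\lambda_c$ for every constant $c$. For each private attribute $u$, at least one of $\{u,c'\}$ and $\{u,c''\}$ lies outside $\Omega$, so $\theta_u\approx0$. Therefore $\varphi_\Gamma(R)\approx R(\Gamma)$ for every group.

The groups of type 2 now give $\theta_{a^+}+\theta_{a^-}\approx\lambda_{a^+}$. Since $\{a^+,a^-\}\notin\Omega$, we also have $\theta_{a^+}\theta_{a^-}\approx0$. So one of these two numbers is $\approx\lambda_{a^+}$ and the other is $\approx0$. This defines an assignment $z'$ and a sign $s$.

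By the groups of type 3, the number of literals true under $z'$ in each clause is $\approx1$, and hence equal to $1$. So $z'=z$. All marginals of $R$ are then approximately those of $P_s$, and $R\approx P_s$.

*Case 2: the base points have probability less than $3/4$.* Some tree vertex $v$ containing a private attribute $u$ has $R(v)\ge1/(8N)$. Let $v\in\hat\Gamma$, where $\Gamma$ has order $l$. Since $u$ is independent of the other attributes,

$$R\{y:y\cup\{u\}\notin\Omega\}\le\delta/R(v)\approx0.$$

Consider the points $y$ with $y\cup\{u\}\in\Omega$. They all belong to $\hat\Gamma$, except for some base points of pairwise distinct sizes smaller than $l$. Indeed, if $u=u_\Gamma$, the only exception is $\emptyset$. If $u=u_{y_0}$, the exceptions are the proper subsets of $y_0$ met along its path.

Thus these points meet at most one set $\hat\Gamma'$ of each order, and $\varphi_{\Gamma'}(R)\approx0$ for every group $\Gamma'$ whose set they miss. Equation (8) for one of $\{\{c'\}\}$ and $\{\{c''\}\}$ gives $\alpha\approx0$. For one of $\Gamma_1$ and $\Gamma_2$, it then gives $\alpha_+\approx0$. So $\varphi_{\Gamma'}(R)\approx0$ for all groups. Each exceptional point is the only one of these points in its set $\hat\Gamma'$, so its mass is $\approx0$. We conclude that $R(\hat\Gamma)\approx1$ and $\varphi_\Gamma(R)\approx0$.

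Let $\theta_t=R(v\triangle\{t\})/R(v)\le8N$ be the odds that attribute $t$ differs from its value at $v$. Then $\theta_t\approx0$ unless $v\triangle\{t\}$ is a tree neighbor of $v$. If $t\ne t'$ both lead to tree neighbors, then $v\triangle\{t,t'\}\notin\hat\Gamma$, since the tree has no cycle. Hence $\theta_t\theta_{t'}\approx0$ for all $t\ne t'$.

It follows that $R$ is approximately supported on $v$ and its tree neighbors, and $\varphi_\Gamma(R)\approx0$ becomes $\sum_t\theta_t\approx1$. The largest $\theta_t$ is then at least $1/(4N)$. So all the others are $\approx0$, and the largest is $\approx1$. Thus $R\approx G_i$ for an edge at $v$.

Every factor lost in this proof is polynomial in $N$, with an exponent independent of $J$. □

### 4.4. Proof of Theorem 1

Suppose that the learner of statement 1 exists. For two attributes, use Proposition 3. For binary attributes, use Proposition 4. There, $|M|+\kappa$ is bounded by a polynomial in $N$ which does not depend on $J$. So the learner reads $O(N^{c})$ examples for some $c$ independent of $J$, and we choose $J>c$.

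Given a formula and an index $j$, compute the public part. Run the learner on examples from the distribution of Lemma 2(a), and evaluate its classifier $f$ at $o$.

Assume that the formula has a unique solution. By Lemma 2(b), $\mathcal E(f)\ge\beta-\varepsilon$ whenever $f(o)\ne z_j$. On examples drawn from $TM$, we therefore have

$$\Pr[f(o)\ne z_j]\le\frac{\beta/2-\varepsilon}{\beta-\varepsilon}\le\frac12-\frac\varepsilon2. \tag{9}$$

For large formulas, using the simulated examples changes this probability by at most $\varepsilon/4$. A majority vote over $O(\log d)$ runs for each $j$ recovers $z$ with probability at least $2/3$.

On an arbitrary formula, we stop if the construction fails or the learner exceeds its time bound, and we check the final assignment. By (VV), $\mathrm{NP}=\mathrm{RP}$. The separation of the conditional distributions is given by Propositions 3 and 4. □

## 5. Estimating the Noise and Using Clean Examples

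The same instances show that noisy data cannot be used efficiently to estimate the noise or to compare classifiers, although polynomially many examples contain enough information for both tasks.

**Corollary 1.** *In either setting of Theorem 1, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm performs either of these tasks with probability $2/3$:*

*(a) estimate every entry of $T$ with error less than $\eta/2$;*

*(b) choose the better of two given classifiers whose risks differ by at least $\beta-\varepsilon$.*

*Proof.* In Lemma 2, $T_{-b,b}=\eta$ and $T_{b,-b}=0$. The constant classifier $b$ has a risk smaller than that of the constant classifier $-b$ by $\beta/W\ge\beta-\varepsilon$. Either task reveals $b$, and we conclude as in Section 4.4. □

A few clean examples would reveal the single bit hidden in Lemma 2. By hiding a whole codeword, we obtain a bound which survives a polynomial amount of clean data.

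**Theorem 2.** *Assume the randomized exponential time hypothesis, and fix $\eta$ and $\varepsilon$ as in Theorem 1. Consider the task of reaching expected excess risk $\beta/2-\varepsilon$ on all $\kappa$-identifiable models with two attributes, under unknown noise of level $\eta$.*

*(a) No learner does this in time $2^{o(\sqrt k)}\,\mathrm{poly}(|M|+\kappa)$.*

*(b) There is $a>0$ such that no polynomial-time learner does this, even if it also receives $\lfloor k^a\rfloor$ independent examples with clean labels.*

*Proof.* (a) In Proposition 3, $k=\Theta(d^2)$. The reduction of Section 4.4 would therefore run in time $2^{o(d)}$, contradicting (ETH).

(b) There is a binary code which is encodable in polynomial time and list-decodable in polynomial time from a fraction $1/2-\varepsilon/4$ of errors (Guruswami & Sudan, 2000). Take a uniquely solvable formula on $d$ variables. Add gates computing the codeword $(b_1,\dots,b_E)$ of its solution. The new formula has polynomial size and a unique solution, and each $b_e$ is one of its variables.

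Apply Proposition 3 and Lemma 2 to each $b_e$. Place the $E$ models on disjoint sets of classes and of attribute values, each with weight $1/E$. The noise matrix is block diagonal and has level $\eta$. The noisy distribution is still computable in polynomial time.

The combined family is rigid with a polynomial constant. Property (R1) is immediate. For (R2), let $R=u\otimes v$ be at a small distance $\delta$ from the span, and let $u_e,v_e$ be the masses which its marginals give to block $e$. Then $\sum_eu_ev_e\ge1-\delta$. So some block has $v_e\ge1-\delta$, and this block has $u_e\ge1-2\delta$. Conditioning $R$ on this block changes it by $O(\delta)$, and the rigidity of the block applies. By Lemma 1, $\kappa$ is polynomial in $d$.

The number $k$ of classes is also polynomial in $d$. Choose $a>0$ so that $k^a\le\sqrt d$ for large $d$. There are $2^{O(\sqrt d\log d)}$ possible clean samples, and we try each of them. For at least one, the conditional expected excess risk is at most $\beta/2-\varepsilon$.

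For this sample, read a guess of each $b_e$ from the classifier at the point $o$ of block $e$. As in (9), the expected fraction of wrong guesses is at most $1/2-\varepsilon/2$. By Markov's inequality, the fraction is at most $1/2-\varepsilon/4$ with probability at least $\varepsilon/2$. In that event, list decoding and checking the candidates find the solution. A constant number of repetitions gives an algorithm running in time $2^{o(d)}$, contradicting (ETH). □

## 6. Conclusion

For stably identifiable Naive Bayes models, maximum likelihood is a consistent learning principle under CCCN and needs only polynomially many examples. We have shown that, with many classes and unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time method can replace it on all these models. For two attributes, the threshold for the excess risk that an efficient learner can guarantee is exactly $\eta/(2(1-\eta))$. Efficient noise removal therefore needs assumptions stronger than stable identifiability.

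Our results concern the worst case, and the hard models contain many classes of inverse-polynomial probability. It would be interesting to know whether a constant gap persists with balanced classes. For binary attributes we have proved only the lower bound, since Proposition 2 needs a small domain. We also leave open whether the exponent $\sqrt k$ of Theorem 2 is optimal.
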